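# Under-Counted Tensor Completion with an Elementary Proof of Recoverability

Claude

*Autonomous unpublished manuscript*

## Abstract

*Under-counted tensor completion* (UC-TC) asks for the expected true counts of a low-rank tensor when few entries are seen and each seen entry misses some of its events. The main theorem of Ibrahim, Fu, Hutchinson and Seo (2023) states that a maximum likelihood criterion with a neural detection model recovers the tensor and the detection probabilities, up to one scalar. However, its proof passes through Rademacher complexities, an entropy integral, truncation of the counts, and concentration for sampling without replacement. In this work, the theorem is derived from a Lipschitz estimate, one rounding step, and Markov's inequality. The proof has explicit constants and a smaller failure probability, and it needs only two of the four original assumptions. It also shows that one term of the original bound does not decay with the sample size. For bias-free networks and attributes independent of the positions, the same tools replace that term by one that does.

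## 1. Introduction

Case reports in epidemiology and field surveys in ecology record only some of the events that occur. A common model draws the true count from a Poisson distribution and detects each event with some probability (Royle, 2004). The data then depend on the intensity and the detection probability only through their product. Hence, a recoverability analysis has to complete the missing entries and also separate the two factors.

### 1.1. Prior Work and Challenges

Fu et al. (2021) combined a low-rank intensity matrix with a linear detection model. Ibrahim et al. (2023) extended the model to tensors and neural networks and gave the theorem studied here. Later, Nguyen et al. (2025) treated matrices without detection attributes. Zhang et al. (2026) bounded a Hellinger-type error of the product on the observed entries, for matrices with linear detection. We know of no proof of the theorem other than the original one.

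Our probabilistic tools are classical. Wong & Shen (1995) analyzed maximum likelihood through brackets and the Hellinger distance. Soni et al. (2016) and Jain et al. (2017) combined quantized factors, the Hellinger affinity and a union bound for matrix and tensor completion, without under-counting. Our treatment of the tensor follows these ideas.

**Challenges.** The original proof occupies Appendices D–K of Ibrahim et al. (2023) and has three stages.

1. It estimates the product using a Poisson tail bound, covers of the tensor and network classes, Dudley's integral, a Rademacher bound, and a comparison of the Kullback–Leibler and Euclidean distances.
2. It separates the factors on a subset of similar attributes. Serfling's inequality is used three times to move between subsets and the whole tensor.
3. It extends the learned network to unseen attributes by a second Rademacher bound.

### 1.2. Contributions

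**A Short Proof of the Full Theorem.** Any two admissible networks are proportional, up to an error that the theorem already allows. This observation identifies the scaling and removes the network from all union bounds. What remains is a Poisson likelihood problem with finitely many parameters. We round these parameters upward. Since counts are nonnegative, the logarithmic part of the likelihood can only improve, so no truncation is needed.

**A Bound That Decays.** The observation above relies on a term of the original bound that stays of constant order as the sample grows. Our two lemmas do not rely on that term. Under an independence condition, they also give an error that decreases to the approximation level, with the factors separated by taking one average.

## 2. Problem Formulation

### 2.1. Generative Model

Let $\mathcal I=[I_1]\times\dots\times[I_K]$ and $N=\prod_k I_k$. Let $\mathcal L$ be the set of tensors $\boldsymbol\Lambda$ with entries

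$$
\lambda_{\boldsymbol i}=\sum_{f=1}^F\prod_{k=1}^K \boldsymbol U_k(i_k,f),\qquad \beta_u\le \boldsymbol U_k(i_k,f)\le\alpha_u .
$$

The unknowns are a tensor $\boldsymbol\Lambda^\natural$ and a detection function $g^\natural:\mathbb R^D\to[0,1]$.

Attributes are observed on a list $\varXi=(\boldsymbol i_1,\dots,\boldsymbol i_S)$ of independent uniform indices. Counts are observed on the sublist $\varOmega=(\boldsymbol i_1,\dots,\boldsymbol i_T)$. The attributes $\boldsymbol Z=[\boldsymbol z_1,\dots,\boldsymbol z_S]$ are i.i.d. with law $\mathcal D$. Given all indices and attributes, the counts are generated independently over $t\in[T]$ by

$$
n_t\sim\mathsf{Poisson}(\lambda^\natural_{\boldsymbol i_t}),\qquad y_t\sim\mathsf{Binomial}\big(n_t,g^\natural(\boldsymbol z_t)\big).
$$

These independence conventions are those of Ibrahim et al. (2023, Theorem D.1 and Appendix K). We allow any dependence between the attributes and the indices. Averaging $(1+(s-1)g^\natural(\boldsymbol z_t))^{n_t}$ over $n_t$ gives the conditional generating function

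$$
\mathbb E\,s^{y_t}=\exp\big(m^\natural_t(s-1)\big),\qquad m_t^\natural=\lambda^\natural_{\boldsymbol i_t}g^\natural(\boldsymbol z_t).\tag{1}
$$

### 2.2. Maximum Likelihood Criterion

For a class $\mathcal G$ of networks, let $(\widehat{\boldsymbol\Lambda},\widehat g)$ be any optimal solution of

$$
\min_{\boldsymbol\Lambda\in\mathcal L,\ g\in\mathcal G}\ \sum_{t=1}^T\Big[\lambda_{\boldsymbol i_t}g(\boldsymbol z_t)-y_t\log\big(\lambda_{\boldsymbol i_t}g(\boldsymbol z_t)\big)\Big].\tag{2}
$$

Given a scaling $\widehat\xi>0$, the two errors of interest are

$$
\mathcal E_\lambda=\frac1N\big\|\boldsymbol\Lambda^\natural-\widehat\xi\widehat{\boldsymbol\Lambda}\big\|_{\rm F}^2,\qquad
\mathcal E_p=\mathbb E_{\boldsymbol z\sim\mathcal D}\Big[\big(g^\natural(\boldsymbol z)-\widehat g(\boldsymbol z)/\widehat\xi\big)^2\Big].
$$

## 3. Recoverability Analysis

### 3.1. Analysis Setup

We recall the four assumptions of Ibrahim et al. (2023).

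**Assumption 3.1 (Bounded Parameters).** We have $\boldsymbol\Lambda^\natural\in\mathcal L$ and $\beta_u>0$. All members of $\mathcal G$ take values in $[p_{\min},p_{\max}]\subset(0,1]$, and so does $g^\natural$, $\mathcal D$-almost surely.

**Assumption 3.2 (Approximation Error).** Some $\widetilde g\in\mathcal G$ satisfies $\sup_{\boldsymbol z}|\widetilde g(\boldsymbol z)-g^\natural(\boldsymbol z)|\le\nu$. The class $\mathcal G$ has sensitive complexity $R=\mathscr R_{\mathcal G}$.

**Assumption 3.3 (Similar Attribute Subset).** The attributes on a uniformly random subset $\varTheta\subseteq\mathcal I$ have diameter at most $\zeta$.

**Assumption 3.4 (Lipschitz Continuity).** The function $g^\natural$ is $L_g$-Lipschitz, and the members of $\mathcal G$ are $L_\theta$-Lipschitz.

The sensitive complexity is due to Lin & Zhang (2019). Each member of $\mathcal G$ is a composition of $L$ layers $\boldsymbol x\mapsto\sigma_\ell(\boldsymbol W_\ell\boldsymbol x+\boldsymbol b_\ell)$, where $\sigma_\ell$ is a fixed $\rho_\ell$-Lipschitz map. The matrix $\boldsymbol W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ satisfies $\|\boldsymbol W_\ell\|_{\rm F}\le a_\ell$ and $\|\boldsymbol W_\ell\|_2\le s_\ell$. Then

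$$
R=2L^2\Big(\prod_{\ell=1}^L\rho_\ell s_\ell\Big)\sum_{\ell=1}^L\frac{d_\ell^2d_{\ell-1}^2a_\ell}{s_\ell}.\tag{3}
$$

The original paper writes its networks both without biases (its Eq. (5)) and with biases (its Appendix M). We allow both.

### 3.2. Main Result

Put $\lambda_{\max}=F\alpha_u^K$, $\alpha=\lambda_{\max}p_{\max}$, $\beta=F\beta_u^Kp_{\min}$ and $c=\alpha\max\{|\log\beta|,\log\alpha\}$.

**Theorem 3.5** (Ibrahim et al., 2023, Theorem 4.5). *Let Assumptions 3.1–3.4 hold and let $\delta>0$. With probability at least $1-5\delta-3e^{-\alpha(e^2-3)}$, there is a scaling $\widehat\xi>0$ for which*

$$
\mathcal E_\lambda\le\mathcal O\Big(\frac{\varrho_1}{p_{\min}^2}\Big),\qquad
\mathcal E_p\le\mathcal O\Big(\frac{p_{\max}}{\beta p_{\min}^2}\varrho_1+\varrho_2\Big),
$$

*where*

$$
\begin{aligned}
\varrho_1&=\lambda_{\max}\Big(\eta+\zeta^2(L_g+L_\theta)^2+\sqrt{\log(1/\delta)/|\varTheta|}\Big),\\
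\varrho_2&=\sqrt{\frac{\log(1/\delta)}S}+\frac{(\|\boldsymbol Z\|_{\rm F}R)^{1/4}}{\sqrt S},\\
\eta^2&=\frac{K\sum_kI_k+\|\boldsymbol Z\|_{\rm F}R}{\sqrt T}+c\sqrt{\frac{\log(1/\delta)}T}+\alpha\nu .
\end{aligned}
$$

The original $\mathcal O(\cdot)$ suppresses model constants, such as the factors $C(\alpha,\beta)$ and $F$ in Theorem D.1 of that paper. Here, $\mathcal O(\cdot)$ and $\lesssim$ hide factors that depend on $F,\alpha,\beta$ only.

We obtain Theorem 3.5 from a stronger statement with no hidden constants. Define

$$
\kappa=\frac{p_{\max}}{p_{\min}},\quad A=\kappa\alpha,\quad r=\frac{\|\boldsymbol Z\|_{\rm F}R}{\sqrt T},\quad
H=\Big(1+F\sum_kI_k\Big)\log(KT)+\log\frac1\delta .
$$

**Theorem 3.6.** *Let Assumptions 3.1–3.2 hold and let $0<\delta\le1/3$. With probability at least $1-3\delta$, every optimal solution of (2) satisfies, for $\widehat\xi=\widehat g(\boldsymbol 0)/\widetilde g(\boldsymbol 0)$,*

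$$
\mathcal E_\lambda\le\frac{42A}{p_{\min}^2}\Big(\kappa\lambda_{\max}(r+\nu)+\frac{(1+A)H}{T}\Big),\tag{4a}
$$

$$
\mathcal E_p\le2\nu^2+4\kappa^2\,\frac{\|\boldsymbol Z\|_{\rm F}^2R^2+\log(1/\delta)}{S}.\tag{4b}
$$

Both theorems are proved in Sec. B, with two short lemmas proved in Secs. C and D. Sec. E checks two other readings of the original hypotheses.

The term $r$, which is part of $\eta^2$, explains why the proof can be short. When $S=T$ and $\mathcal D$ has a finite second moment, $r$ converges to $R\,(\mathbb E\|\boldsymbol z\|_2^2)^{1/2}$, which is in general positive. The original bound therefore already pays for the variation of every admissible network over the data. The next result reduces this cost. It is not needed for Theorem 3.5.

**Theorem 3.7.** *In the setting of Theorem 3.6, suppose that the attributes are independent of the indices, that the networks have no biases, and that $\sigma_\ell(\boldsymbol 0)=\boldsymbol 0$ for $\ell<L$. With probability at least $1-3\delta$, for $\widehat\xi=\mathbb E_{\mathcal D}\widehat g/\mathbb E_{\mathcal D}g^\natural$,*

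$$
p_{\min}^2\mathcal E_\lambda+\mathcal E_p\ \lesssim\ \Delta:=\lambda_{\max}\Big(\frac HT+\frac{1+r}{T^{2/3}}+\nu\Big).
$$

The proof is in Sec. F.

## 4. Conclusion

We gave an elementary proof of the UC-TC recoverability theorem. It uses no empirical process theory, no cover of the network class, and no subset of similar attributes. With a cover and an independence condition added, the same argument gives a bound that decreases to the approximation level.

**Limitations.** Like the original theorem, our results concern global optima of (2) and leave the scaling unknown. Theorem 3.7 does not cover attributes that are correlated with the position in the tensor.

## References

Fu, X., Seo, E., Clarke, J., and Hutchinson, R. A. Link prediction under imperfect detection: Collaborative filtering for ecological networks. *IEEE Transactions on Knowledge and Data Engineering*, 33(8):3117–3128, 2021.

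Ibrahim, S., Fu, X., Hutchinson, R., and Seo, E. Under-counted tensor completion with neural incorporation of attributes. In *International Conference on Machine Learning*, 2023. arXiv:2306.03273.

Jain, S., Gutierrez, A., and Haupt, J. Noisy tensor completion for tensors with a sparse canonical polyadic factor. In *IEEE International Symposium on Information Theory*, 2017. arXiv:1704.02534.

Lin, S. and Zhang, J. Generalization bounds for convolutional neural networks. arXiv:1910.01487, 2019.

Nguyen, T., Ibrahim, S., Hutchinson, R. A., and Fu, X. Under-counted matrix completion without detection features. In *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2025.

Royle, J. A. N-mixture models for estimating population size from spatially replicated counts. *Biometrics*, 60(1):108–115, 2004.

Soni, A., Jain, S., Haupt, J., and Gonella, S. Noisy matrix completion under sparse factor models. *IEEE Transactions on Information Theory*, 62(6), 2016. arXiv:1411.0282.

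Wong, W. H. and Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, 23(2):339–362, 1995.

Zhang, A., Wei, T., Guerrero, M. J., and Uribe, C. A. Sparse network inference under imperfect detection and its application to ecological networks. arXiv:2604.18820, 2026.

---

# Supplementary Material

## A. Notation

The vectors $\widehat{\boldsymbol m},\widetilde{\boldsymbol m}\in[\beta,\alpha]^T$ have entries

$$
\widehat m_t=\widehat\lambda_{\boldsymbol i_t}\widehat g(\boldsymbol z_t),\qquad \widetilde m_t=\lambda^\natural_{\boldsymbol i_t}\widetilde g(\boldsymbol z_t).
$$

Inequalities between vectors are entrywise. The definitions give

$$
1\le\kappa\le\alpha/\beta,\qquad \alpha\le\min\{A,\lambda_{\max}\},\qquad \kappa\lambda_{\max}p_{\min}=\alpha,\qquad\kappa\lambda_{\max}p_{\max}=A .
$$

We also use

$$
x^2\le x'^2+2B|x-x'|\qquad\text{for }x,x'\in[-B,B].\tag{5}
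$$

## B. Proof of the Main Result (Theorems 3.5 and 3.6)

We need two consequences of Markov's inequality.

**Lemma B.1.** *Let $X_1,\dots,X_n$ be i.i.d. with values in $[0,B]$. With probability at least $1-\delta$,*

$$
n\,\mathbb EX_1\le2\sum_tX_t+2B\log(1/\delta).
$$

**Lemma B.2.** *Let $\mathcal V\subset(0,A]^T$ be a finite set determined by the indices and attributes. With probability at least $1-\delta$, every optimal solution of (2) and every $\boldsymbol v\in\mathcal V$ with $\boldsymbol v\ge\widehat{\boldsymbol m}$ satisfy*

$$
\|\boldsymbol v-\widetilde{\boldsymbol m}\|_2^2\le16A\Big(\tfrac12\|\boldsymbol v-\widehat{\boldsymbol m}\|_1+T\kappa\lambda_{\max}\nu+\log\frac{|\mathcal V|}\delta\Big).
$$

**Choosing the Scaling.** By (3), each network in $\mathcal G$ has Lipschitz constant at most $\rho_1a_1\prod_{\ell\ge2}\rho_\ell s_\ell\le R/2$. Let $\widehat\xi=\widehat g(\boldsymbol 0)/\widetilde g(\boldsymbol 0)\in[1/\kappa,\kappa]$. The functions $\widehat g-\widehat\xi\widetilde g$ and $\widehat g/\widehat\xi-\widetilde g$ vanish at the origin and are $\kappa R$-Lipschitz. Hence, for all $\boldsymbol z$,

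$$
\max\Big\{\big|\widehat g(\boldsymbol z)-\widehat\xi\,\widetilde g(\boldsymbol z)\big|,\ \big|\widehat g(\boldsymbol z)/\widehat\xi-\widetilde g(\boldsymbol z)\big|\Big\}\le\kappa R\|\boldsymbol z\|_2 .\tag{6}
$$

**Recovering the Detection Probabilities.** Both $\widehat g/\widehat\xi$ and $\widetilde g$ take values in $[0,\kappa]$, so (6) gives

$$
\mathcal E_p\le2\nu^2+2\kappa^2\,\mathbb E_{\boldsymbol z\sim\mathcal D}\min\{1,R^2\|\boldsymbol z\|_2^2\}.
$$

Apply Lemma B.1 to the $S$ variables $\min\{1,R^2\|\boldsymbol z_s\|_2^2\}$. This proves (4b) with probability at least $1-\delta$.

**Recovering the Tensor.** Round $\widehat\xi$ up to a multiple of $\kappa/T$, and round each factor entry of $\widehat{\boldsymbol\Lambda}$ up to a multiple of $\alpha_u/(KT)$. This turns $\widehat\xi\widehat{\boldsymbol\Lambda}$ into a tensor $\overline{\boldsymbol\Lambda}$. The possible results form a deterministic set $\mathcal N$ with $|\mathcal N|\le T(KT)^{F\sum_kI_k}$, so $\log(|\mathcal N|/\delta)\le H$.

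A product of numbers in $[0,1]$ changes by at most the sum of the changes of its factors. After division by $\kappa$ and $\alpha_u$, that sum is at most $1/T+K/(KT)=2/T$. Therefore,

$$
\overline\lambda_{\boldsymbol i}\le\kappa\lambda_{\max},\qquad
0\le\overline\lambda_{\boldsymbol i}-\widehat\xi\widehat\lambda_{\boldsymbol i}\le\frac{2\kappa\lambda_{\max}}T .\tag{7}
$$

Next, define

$$
\overline m_t=\overline\lambda_{\boldsymbol i_t}\widetilde g(\boldsymbol z_t),\qquad
w_t=\kappa\lambda_{\max}R\|\boldsymbol z_t\|_2,\qquad
v_t=\min\{A,\overline m_t+w_t\}.
$$

By (6), $\widehat m_t$ is within $w_t$ of $\widehat\xi\widehat\lambda_{\boldsymbol i_t}\widetilde g(\boldsymbol z_t)$. Together with (7) and $\widehat m_t,\overline m_t\le A$, this gives

$$
0\le v_t-\widehat m_t\le2w_t+\frac{2A}T,\qquad 0\le v_t-\overline m_t\le w_t .
$$

Also, $\sum_{t\le T}w_t\le T\kappa\lambda_{\max}r$ by the Cauchy–Schwarz inequality.

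Given the indices and attributes, $\boldsymbol v$ depends only on $\overline{\boldsymbol\Lambda}$, so it ranges over a set of at most $|\mathcal N|$ vectors. By (5) and Lemma B.2, with probability at least $1-\delta$,

$$
\begin{aligned}
\sum_{t=1}^Tp_{\min}^2\big(\overline\lambda_{\boldsymbol i_t}-\lambda^\natural_{\boldsymbol i_t}\big)^2
&\le\sum_{t=1}^T(\overline m_t-\widetilde m_t)^2
\le\|\boldsymbol v-\widetilde{\boldsymbol m}\|_2^2+2A\sum_{t=1}^Tw_t\\
&\le18A\big(T\kappa\lambda_{\max}(r+\nu)+A+H\big).
\end{aligned}\tag{8}
$$

For each fixed member of $\mathcal N$, the summands on the left are i.i.d. in $[0,\alpha^2]$. Apply Lemma B.1 to every member, with $\delta/|\mathcal N|$ in place of $\delta$. Outside a further event of probability at most $\delta$, (8) yields

$$
\frac{p_{\min}^2}{N}\big\|\overline{\boldsymbol\Lambda}-\boldsymbol\Lambda^\natural\big\|_{\rm F}^2
\le36A\Big(\kappa\lambda_{\max}(r+\nu)+\frac{A+H}T\Big)+\frac{2\alpha^2H}T .
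$$

By (5) and (7), replacing $\overline{\boldsymbol\Lambda}$ with $\widehat\xi\widehat{\boldsymbol\Lambda}$ adds at most $4\alpha^2/T$. Since $\alpha\le A$ and $H\ge1$, we obtain (4a). The three exceptional events have total probability at most $3\delta$. This proves Theorem 3.6. $\square$

**Putting Together.** It remains to compare (4a)–(4b) with Theorem 3.5. We may assume $\delta<1/5$, since otherwise that theorem claims nothing. If $\alpha=\beta$, then $\alpha_u=\beta_u$ and $p_{\min}=p_{\max}$, and both errors are zero. So let $\alpha>\beta$, which implies $c>0$.

Using $\log(KT)\le K\sqrt T$, the definition of $\eta$ gives

$$
r\le\eta^2,\qquad\nu\le\eta^2/\alpha,\qquad H/T\le2F\eta^2+\eta^4/c^2 .
$$

If $\eta\le1$, substitute these into (4a)–(4b) and use $S\ge T$. If $\eta>1$, use the trivial bounds $\mathcal E_\lambda\le\alpha^2/p_{\min}^2$ and $\mathcal E_p\le\kappa^2$. Since $\kappa\le\alpha/\beta$ and $\lambda_{\max}\ge\alpha$, both cases give

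$$
\mathcal E_\lambda\lesssim\frac{\lambda_{\max}\eta}{p_{\min}^2}\le\frac{\varrho_1}{p_{\min}^2},\qquad
\mathcal E_p\lesssim\eta\le\frac{\alpha\eta}{\beta p_{\min}^2}\le\frac{p_{\max}}{\beta p_{\min}^2}\varrho_1 .
$$

This proves Theorem 3.5. $\square$

## C. Proof of Lemma B.1

This is the usual Chernoff argument. By scaling, take $B=1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-X_t}\le e^{-\mathbb EX_1/2}$. Hence $\exp\big(\frac n2\mathbb EX_1-\sum_tX_t\big)$ has mean at most one. It exceeds $1/\delta$ with probability at most $\delta$. $\square$

## D. Proof of Lemma B.2

Condition on the indices and attributes. For a positive vector $\boldsymbol v$, consider half the log-likelihood ratio,

$$
X(\boldsymbol v)=\frac12\sum_{t=1}^T\Big[y_t\log\frac{v_t}{\widetilde m_t}-v_t+\widetilde m_t\Big].
$$

The pair $(\boldsymbol\Lambda^\natural,\widetilde g)$ is feasible in (2), so $X(\widehat{\boldsymbol m})\ge0$. Since $y_t\ge0$, it follows that

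$$
X(\boldsymbol v)\ge-\tfrac12\|\boldsymbol v-\widehat{\boldsymbol m}\|_1\qquad\text{whenever }\boldsymbol v\ge\widehat{\boldsymbol m}.\tag{9}
$$

Now fix $\boldsymbol v\in\mathcal V$ and put $h_t=\sqrt{v_t}-\sqrt{\widetilde m_t}$. Use (1) with $s=\sqrt{v_t/\widetilde m_t}$, and then $xh\le x^2+h^2/4$:

$$
\begin{aligned}
\log\mathbb Ee^{X(\boldsymbol v)}
&=\sum_t\Big[\frac{m_t^\natural-\widetilde m_t}{\sqrt{\widetilde m_t}}\,h_t-\frac{h_t^2}2\Big]
\le\sum_t\Big[\frac{(m^\natural_t-\widetilde m_t)^2}{\widetilde m_t}-\frac{h_t^2}4\Big]\\
&\le T\kappa\lambda_{\max}\nu-\frac{\|\boldsymbol v-\widetilde{\boldsymbol m}\|_2^2}{16A}.
\end{aligned}
$$

The last step uses $(g^\natural(\boldsymbol z_t)-\widetilde g(\boldsymbol z_t))^2\le\nu p_{\max}$ and $|v_t-\widetilde m_t|\le2\sqrt A\,|h_t|$.

By Markov's inequality and a union bound, with probability at least $1-\delta$, all $\boldsymbol v\in\mathcal V$ satisfy

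$$
X(\boldsymbol v)\le\log\mathbb Ee^{X(\boldsymbol v)}+\log(|\mathcal V|/\delta).
$$

Combining this with (9) proves the lemma. $\square$

## E. Other Readings of the Hypotheses

**One attribute per cell.** One may instead attach i.i.d. attributes to the $N$ cells, independently of the indices, so that a repeated index repeats its attribute. The proof of (4a) did not use the independence of the attributes and is unchanged.

For (4b), apply Lemma B.1 first to the $N$ cells and then, given their attributes, to the $S$ draws. This doubles the second term of (4b), adds $4\kappa^2\log(1/\delta)/N$, and raises the total failure probability to $4\delta$. Since $\mathcal E_p\le\kappa^2$ and $|\varTheta|\le N$, the added term can be replaced by $4\kappa^2\sqrt{\log(1/\delta)/|\varTheta|}$. The last term of $\varrho_1$ absorbs it, so Theorem 3.5 still follows.

**An abstract class.** One may take "complexity $R$" to mean only the following: for all $\boldsymbol Z$ and $\varepsilon>0$, the set $\{(g(\boldsymbol z_s))_s:g\in\mathcal G\}$ has a Euclidean $\varepsilon$-cover of log-size at most $(\|\boldsymbol Z\|_{\rm F}R/\varepsilon)^{1/2}$.

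Take a single point $\boldsymbol z$ and any $\varepsilon>3R\|\boldsymbol z\|_2$. Since $3^{-1/2}<\log2$, the cover has one element. Thus $|\widehat g(\boldsymbol z)-\widetilde g(\boldsymbol z)|\le6R\|\boldsymbol z\|_2$, and (6) holds with $\widehat\xi=1$ and $6R$ in place of $R$. The rest of Sec. B applies with this replacement.

## F. Proof of Theorem 3.7

Here $\mathbb E$ averages over a uniform index $\boldsymbol i$ and an independent $\boldsymbol z\sim\mathcal D$. By assumption, the pairs $(\boldsymbol i_t,\boldsymbol z_t)$ are i.i.d. with this law. We regard $m^\natural,\widetilde m,\widehat m$ as functions of $(\boldsymbol i,\boldsymbol z)$.

**Rounding the Network.** We use the layerwise cover of Lin & Zhang (2019). Put $k_\ell=d_\ell d_{\ell-1}$ and $\varepsilon_\ell=2L^2k_\ell^2T^{-2/3}$. Among the admissible matrices of layer $\ell$, choose a maximal $\varepsilon_\ell a_\ell$-separated set in the Frobenius norm. By comparing volumes, it has at most $(1+2/\varepsilon_\ell)^{k_\ell}$ elements. Since $\log(1+x)\le\sqrt x$, the family of networks built from these sets has log-size at most

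$$
\sum_\ell k_\ell\sqrt{2/\varepsilon_\ell}=T^{1/3}.
$$

The input to layer $\ell$ has norm at most $\|\boldsymbol z\|_2\prod_{j<\ell}\rho_js_j$. Replacing $\boldsymbol W_\ell$ by its nearest chosen matrix therefore moves the output by at most $\varepsilon_\ell(a_\ell/s_\ell)\|\boldsymbol z\|_2\prod_j\rho_js_j$. By (3), these changes sum to $T^{-2/3}R\|\boldsymbol z\|_2$. Replace all layers of $\widehat g$ in turn and clip the output to $[p_{\min},p_{\max}]$. The resulting function $q$ satisfies

$$
|\widehat g(\boldsymbol z)-q(\boldsymbol z)|\le u(\boldsymbol z):=\min\{1,T^{-2/3}R\|\boldsymbol z\|_2\}.
$$

Moreover, $\frac1T\sum_{t\le T}u(\boldsymbol z_t)\le rT^{-2/3}$.

**Estimating the Product.** Form $\overline{\boldsymbol\Lambda}$ as in (7), with $1$ in place of $\widehat\xi$, and set

$$
v(\boldsymbol i,\boldsymbol z)=\min\big\{A,\ \overline\lambda_{\boldsymbol i}\,(q(\boldsymbol z)+u(\boldsymbol z))\big\}.
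$$

Then $0\le v-\widehat m\le2A/T+2\kappa\lambda_{\max}u$. The function $v$ lies in a deterministic family $\mathcal V$ with $\log(|\mathcal V|/\delta)\le H+T^{1/3}$. Each of the next three steps fails with probability at most $\delta$.

1. Lemma B.2 gives $\frac1T\sum_t(v(\boldsymbol i_t,\boldsymbol z_t)-\widetilde m_t)^2\lesssim\Delta$.
2. Lemma B.1, with $B=A^2$ and a union bound over $\mathcal V$, then gives $\mathbb E(v-\widetilde m)^2\lesssim\Delta$.
3. Lemma B.1 applied to $u$ gives $\lambda_{\max}\mathbb Eu\lesssim\Delta$.

Let $\psi=m^\natural-\widehat m$. By (5),

$$
\mathbb E\psi^2\le\mathbb E(v-\widetilde m)^2+2A\big(\mathbb E(v-\widehat m)+\lambda_{\max}\nu\big)\lesssim\Delta .
$$

**Separating the Factors.** Take $\widehat\xi=\mathbb E\widehat g/\mathbb Eg^\natural\in[1/\kappa,\kappa]$. Averaging over $\boldsymbol z$ alone gives

$$
\mathbb E_{\boldsymbol z}\,\psi(\boldsymbol i,\boldsymbol z)=\big(\lambda^\natural_{\boldsymbol i}-\widehat\xi\widehat\lambda_{\boldsymbol i}\big)\,\mathbb Eg^\natural .
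$$

Hence $p_{\min}^2\mathcal E_\lambda\le\mathbb E\psi^2$ by Jensen's inequality. Finally, as in Ibrahim et al. (2023), write

$$
\lambda^\natural_{\boldsymbol i}\big(g^\natural-\widehat g/\widehat\xi\big)=\psi-\big(\lambda^\natural_{\boldsymbol i}-\widehat\xi\widehat\lambda_{\boldsymbol i}\big)\,\widehat g/\widehat\xi .
$$

Since $\lambda^\natural_{\boldsymbol i}\ge\beta$ and $\widehat g/\widehat\xi\le\kappa^2p_{\min}$, we conclude that

$$
\beta^2\mathcal E_p\le2\,\mathbb E\psi^2+2\kappa^4p_{\min}^2\mathcal E_\lambda\lesssim\Delta .\qquad\square
$$
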